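\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\pp}{\mathbb P}
\newcommand{\qq}{\mathbb Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\title[Transportation inequalities beyond $T_1$]{Transportation inequalities beyond $T_1$ for SPDEs with locally monotone drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
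\maketitle

\noindent{\bf Abstract}
We prove three results on the laws of locally monotone SPDEs on a finite time interval. First, one-dimensional viscous Burgers type equations with Dirichlet boundary condition, deterministic initial value and additive Hilbert--Schmidt noise satisfy Talagrand's inequality ${\bf T_2}$ for the uniform-in-time $L^2$ metric. Second, for bounded Lipschitz multiplicative noise, deterministic initial value and any positive viscosity, these equations and the $2$-D Navier--Stokes equation on the torus satisfy ${\bf T_p}$ in the energy norm for every $p<2$. This follows from a general theorem in which the range of $p$ is determined by an exponential moment of the modulus of local monotonicity. Third, the range $p<2$ is optimal for the Navier--Stokes equation on the torus when a mean flow is allowed: we construct a bounded Lipschitz noise for which ${\bf T_2}$ fails.

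\vskip0.3cm
\noindent{\bf Keywords} Transportation inequality, Locally monotone, Stochastic Burgers equation, Stochastic Navier--Stokes equation, Weighted Poincar\'e inequality.

\vskip0.3cm
\noindent{\bf Mathematics Subject Classification (2020)} 60E15; 60H15.

\section{Introduction}

Transportation inequalities express the concentration of a probability measure by comparing two ways of measuring how far another measure is from it. Let $(E,d)$ be a separable metric space and $p\ge1$. The Wasserstein distance between Borel probability measures $\mu'$ and $\mu$ on $E$ is
\[
W_p(\mu',\mu)=\inf_\pi\Big(\int d(x,y)^p\,\pi(dx,dy)\Big)^{1/p},
\]
where $\pi$ ranges over their couplings. The relative entropy is $H(\mu'|\mu)=\int\log\frac{d\mu'}{d\mu}\,d\mu'$ if $\mu'\ll\mu$, and $+\infty$ otherwise.

\begin{definition}
We write $\mu\in{\bf T_p}(C)$ if $W_p(\mu',\mu)^2\le 2C\,H(\mu'|\mu)$ for all $\mu'$. We say that $\mu$ satisfies ${\bf T_p}$ if this holds for some finite $C$.
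\end{definition}

These properties get stronger as $p$ grows. The weakest, ${\bf T_1}$, is a tail condition: it holds if and only if $\int e^{a d(x_0,x)^2}\mu(dx)<\infty$ for some $a>0$ and $x_0\in E$, see \cite[Theorem 2.3]{DGW}. The inequality ${\bf T_2}$, which Talagrand \cite{Tal} proved for Gaussian measures, passes to product measures with the same constant. It therefore gives dimension-free concentration, and it also implies a Poincar\'e inequality \cite{OV,BGL}.

Djellout, Guillin and Wu \cite{DGW} obtained ${\bf T_2}$ for diffusions by a Girsanov coupling. For stochastic heat and reaction-diffusion equations, see Wu and Zhang \cite{WuZ}, Khoshnevisan and Sarantsev \cite{KS} and Shang and Zhang \cite{SZ}. Random initial values are treated in \cite{WZ} and invariant measures in \cite{SZ26}. R. Zhang and T. Zhang \cite{ZZ} proved ${\bf T_2}$ for scalar conservation laws in an $L^1$ metric, for which the deterministic dynamics is a contraction. Our starting point is the paper of Li and Wang \cite{LW}, who considered variational SPDEs on a Gelfand triple $V\subset H\subset V^*$ with a bounded noise coefficient. For monotone equations they obtained ${\bf T_2}$ on $C([0,T];H)$. For locally monotone equations, such as the Burgers and $2$-D Navier--Stokes equations, they obtained ${\bf T_1}$ on $L^2([0,T];V)$ under a dissipativity condition \cite[Theorem 3.1]{LW}. We know of no earlier result with $p>1$ for these two equations in either metric.

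This paper gives such results. Throughout, $T<\infty$ is fixed and
\[
\cE=C([0,T];H)\cap L^2([0,T];V),\qquad \|u\|_\cE^2=\sup_{t\le T}\|u_t\|_H^2+\int_0^T\|u_t\|_V^2\,dt .
\]
\begin{enumerate}
\item Burgers type equations on an interval, with additive noise and deterministic initial value, satisfy ${\bf T_2}$ on $C([0,T];H)$ (Theorem \ref{thm:T2}).
\item In the locally monotone setting of \cite{LW}, ${\bf T_1}$ holds on $\cE$ without dissipativity. If the initial law satisfies ${\bf T_2}$ and the modulus of local monotonicity is bounded by $C(1+\|v\|_V^a)$ with $a<2$, then ${\bf T_p}$ holds for every $p<2$ in the uniform metric, and on $\cE$ if the local monotonicity is strict (Theorem \ref{thm:Tp}). This covers Burgers type equations with bounded Lipschitz multiplicative noise.
\item The $2$-D Navier--Stokes equation on the torus, with bounded Lipschitz noise and deterministic initial value in $L^2$, satisfies ${\bf T_p}$ on $\cE$ for all $p<2$ and all viscosities. For one such noise, which forces the mean flow, ${\bf T_2}$ fails even on $L^2([0,T];H)$ (Theorem \ref{thm:NS}). Thus the ${\bf T_2}$ theorem of \cite{LW} does not extend to all locally monotone equations.
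\end{enumerate}
For the Navier--Stokes equation with no-slip boundary condition, we reach exponents $p>1$ only when the viscosity is large compared with the noise (Example \ref{ex:noslip}). We do not decide whether ${\bf T_2}$ holds for the Navier--Stokes equation with additive noise or with zero mean flow.

The Burgers solution map is controlled only by an unbounded local Lipschitz constant. Separating such a constant by H\"older's inequality leads to $p<2$, as in Riedel's work on rough differential equations \cite{Rie}; see also \cite{GJ}. To reach $p=2$, we put this constant into the metric of the Gaussian space. The idea of deriving ${\bf T_2}$ from a Poincar\'e inequality for a stretched metric is due to Gozlan \cite{Goz}, who used coordinatewise changes of variables in $\rr^n$; see also \cite{CGW}. We need a dimension-free version with a general convex weight.

Section 2 treats the quadratic inequality. Section 3 contains the general theorem, its applications and the counterexample. The letters $C,c$ denote positive constants which may change from line to line.

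\section{The quadratic transportation inequality for Burgers type equations}

\subsection{Burgers type equations}
Let $H=L^2(0,1)$ and $V=W_0^{1,2}(0,1)$, with $\|v\|_V=\|\partial v\|_H$, where $\partial$ is the space derivative. Note that $\|v\|_H\le\|v\|_{L^\infty}\le\|v\|_V$. Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$, and let $B$ belong to the space $\mathcal L_2(U;H)$ of Hilbert--Schmidt operators. Consider
\begin{equation}\label{eq:B}
dX_t=\big(\nu\partial^2X_t+\partial F(X_t)\big)dt+B\,dW_t,\qquad X_0=x\in H .
\end{equation}
Here $\nu>0$, $F\in C^1(\rr)$, and $F'$ is Lipschitz with constant $L$. The Burgers equation is the case $F(r)=r^2/2$.

Put $\cE_0=\{z\in\cE:z_0=0\}$. As in \cite{DDT}, we solve \eqref{eq:B} pathwise.

\begin{lemma}\label{lem:path}
For each $z\in\cE_0$, the equation $\dot v=\nu\partial^2v+\partial F(v+z)$, $v_0=x$, has a unique solution $v\in\cE$. The map $\Psi:z\mapsto v+z$ from $\cE_0$ to $\cE$ is continuous and bounded on bounded sets.
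\end{lemma}

\begin{proof}
We have $\int_0^1F(v)\partial v=0$ for $v\in V$, and $|F(a)-F(b)|\le C(1+|a|+|b|)|a-b|$. Hence
\[
\tfrac{d}{dt}\|v\|_H^2+\nu\|v\|_V^2\le \nu^{-1}\|F(v+z)-F(v)\|_H^2\le C\big(1+\|v\|_H^2+\|z\|_H^2\big)\|z\|_V^2 .
\]
Gronwall's lemma bounds $v$ in $\cE$, and the equation then bounds $\dot v$ in $L^2([0,T];V^*)$. These bounds hold for Galerkin approximations, so existence follows from the Aubin--Lions lemma. For two solutions $u=v+z$ and $u'=v'+z'$,
\[
\tfrac{d}{dt}\|v-v'\|_H^2+\nu\|v-v'\|_V^2\le C\big(1+\|u\|_V^2+\|u'\|_V^2\big)\big(\|v-v'\|_H^2+\|z-z'\|_H^2\big).
\]
This gives uniqueness and continuity.
\end{proof}

The process $Z_t=\int_0^te^{\nu(t-s)\partial^2}B\,dW_s$ is a centered Gaussian element of the separable Banach space $\cE_0$, and $X=\Psi(Z)$ is the unique solution of \eqref{eq:B} with paths in $\cE$. Let $P^x$ be its law.

\subsection{${\bf T_2}(C)$ for Burgers type equations}
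The main result of this section requires no smallness of $T$, $B$ or $1/\nu$.

\begin{theorem}\label{thm:T2}
Let $\nu>0$, let $F'$ be Lipschitz, and let $B\in\mathcal L_2(U;H)$ and $x\in H$. Then the law $P^x$ of the solution of \eqref{eq:B} satisfies ${\bf T_2}$ on $C([0,T];H)$ for the metric $d_\infty(u,u')=\sup_{t\le T}\|u_t-u'_t\|_H$.
\end{theorem}

We first estimate the response of the equation to a force. Let $\cG=L^2([0,T];H)$, and define the bounded operator $J:\cG\to\cE_0$ by $(Jg)_t=\int_0^te^{\nu(t-s)\partial^2}g_s\,ds$.

\begin{lemma}\label{lem:det}
Let $z\in\cE_0$, $g\in\cG$, $Y=\Psi(z)$ and $w=\Psi(z+Jg)-Y$. Then
\begin{align}
\sup_{t\le T}\|w_t\|_{L^1}&\le\sqrt T\,\|g\|_\cG,\label{eq:L1}\\
\|w\|_\cE&\le C(1+\|Y\|_\cE)\|g\|_\cG,\label{eq:L2}\\
\sup_{t\le T}\|w_t\|_{L^\infty}&\le C_R\|g\|_\cG\qquad\text{if }\|Y\|_\cE\le R.\label{eq:Linf}
\end{align}
Here $C$ depends only on $\nu,L,T$, and $C_R$ only on these and $R$.
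\end{lemma}

\begin{proof}
We have $\dot w=\nu\partial^2w+\partial(F(Y+w)-F(Y))+g$ and $w_0=0$. Let $\eta\in C^2(\rr)$ be convex, with $\eta(0)=\eta'(0)=0$ and $\eta''$ bounded. Set
\[
\Theta(y,r)=\int_0^r\eta''(s)\big(F(y+s)-F(y)\big)ds,\qquad\text{so that}\quad |\Theta_y(y,r)|\le L\big(r\eta'(r)-\eta(r)\big).
\]
The function $\Theta(Y,w)$ vanishes at both endpoints, so $-\int\Theta_r(Y,w)\partial w=\int\Theta_y(Y,w)\partial Y$. Testing the equation with $\eta'(w)$ therefore gives
\begin{equation}\label{eq:ent}
\frac d{dt}\int\eta(w)+\nu\int\eta''(w)|\partial w|^2\le L\int|\partial Y|\big(w\eta'(w)-\eta(w)\big)+\int|g|\,|\eta'(w)| ,
\end{equation}
where the integrals are over $(0,1)$.

For $\eta(r)=\sqrt{\varepsilon^2+r^2}-\varepsilon$ we have $|\eta'|\le1$ and $0\le r\eta'-\eta\le\varepsilon$. Letting $\varepsilon\to0$ proves \eqref{eq:L1}.

For $w\in V$ we have $\|w\|_{L^\infty}^{3/2}\le\frac32\|w\|_{L^1}^{1/2}\|w\|_V$, hence $\|w\|_{L^4}^2\le\frac32\|w\|_{L^1}\|w\|_V$. Taking $\eta(r)=r^2/2$ and using Young's inequality, we get
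\[
\tfrac d{dt}\|w\|_H^2+\nu\|w\|_V^2\le C\|Y\|_V^2\|w\|_{L^1}^2+C\|g\|_H^2 .
\]
Together with \eqref{eq:L1}, this proves \eqref{eq:L2}.

For \eqref{eq:Linf} we use the De Giorgi--Stampacchia truncation method. We may assume $g\neq0$. For $k\ge\|g\|_\cG$ put $\psi=(w-k)_+$ and $a(k)=\sup_{t\le T}\mathrm{Leb}\{w_t>k\}$. Both $\psi$ and $\partial\psi$ vanish a.e.\ outside $\{w>k\}$, so $\|\psi\|_H\le a(k)\|\psi\|_V$. By approximation, \eqref{eq:ent} holds for $\eta(r)=(r-k)_+^2/2$, for which $w\eta'(w)-\eta(w)=\psi^2/2+k\psi$. Thus
\[
\tfrac12\tfrac d{dt}\|\psi\|_H^2+\nu\|\psi\|_V^2\le\tfrac L2\|Y\|_V\|\psi\|_H\|\psi\|_V+\big(Lk\|Y\|_V+\|g\|_H\big)a(k)\|\psi\|_V .
\]
Young's inequality and Gronwall's lemma give $\sup_t\|\psi_t\|_H^2\le C_1k^2a(k)^2$, with $C_1=C_1(\nu,L,T,R)$. By Chebyshev's inequality,
\[
a(l)\le C_1k^2(l-k)^{-2}a(k)^2,\qquad l>k\ge\|g\|_\cG .
\]
By \eqref{eq:L2}, we can choose $C_2=C_2(\nu,L,T,R)\ge1$ such that $k_0=C_2\|g\|_\cG$ satisfies $a(k_0)\le(64C_1)^{-1}$. For $k_j=(2-2^{-j})k_0$ we get $a(k_{j+1})\le16C_14^ja(k_j)^2$, and by induction $a(k_j)\le4^{-j}a(k_0)$. Hence $w\le2k_0$. The choice $\eta(r)=(-r-k)_+^2/2$ gives the lower bound in the same way.
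\end{proof}

\subsection{A criterion for images of Gaussian measures}
Let $\gamma_n$ be the standard Gaussian measure on $\rr^n$. Besides Gaussian concentration, we use two classical facts. The first is the logarithmic Sobolev inequality $\Ent_{\gamma_n}(f^2)\le2\int|\nabla f|^2d\gamma_n$ \cite{Gro}. The second is that $\gamma_n$ conditioned on a nonempty open convex set satisfies the Poincar\'e inequality with constant $1$ \cite{BrL}.

\begin{proposition}\label{prop:crit}
Let $G:\rr^n\to[1,\infty)$ be convex and $1$-Lipschitz, with $\int G\,d\gamma_n\le m$. For $y,y'\in\rr^n$ put
\[
M=\max\{G(y),G(y')\},\qquad s(y,y')=M\min\{|y-y'|,M\}.
\]
Let $(E,d)$ be a Polish space and suppose that $\Phi:\rr^n\to E$ satisfies
\begin{equation}\label{eq:crit}
d(\Phi(y),\Phi(y'))^2\le K\min\{s(y,y')^2,s(y,y')\},\qquad y,y'\in\rr^n .
\end{equation}
Then $\gamma_n\circ\Phi^{-1}\in{\bf T_2}(KC_m)$, where $C_m$ depends only on $m$.
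\end{proposition}

\begin{proof}
Integrals are with respect to $\gamma_n$ unless indicated otherwise. Step 1 is in the spirit of the Lyapunov method of \cite{CGW}. Steps 2 and 3 adapt \cite{BL} and \cite{BGL} to the metric $G(y)|dy|$; we include them to show that the constants do not depend on $n$.

{\it Step 1: a weighted Poincar\'e inequality.} We claim that for bounded locally Lipschitz $f$ with $|\nabla f|/G$ bounded,
\begin{equation}\label{eq:wP}
\Var(f)\le P\int\frac{|\nabla f|^2}{G^2},\qquad P=P(m)\ge1 .
\end{equation}
Gaussian concentration gives $\log\int e^{G^2/4}\le c_m$. By the entropy inequality and the logarithmic Sobolev inequality, $\int G^2\phi^2\le8\int|\nabla\phi|^2+4c_m\int\phi^2$ for bounded Lipschitz $\phi$. Taking $\phi=f/G$ and $R^2=32+8c_m$, we find
\[
\int f^2\le16\int\frac{|\nabla f|^2}{G^2}+\frac{R^2}2\int\frac{f^2}{G^2}.
\]
The part of the last term coming from $\{G\ge R\}$ is at most $\frac12\int f^2$. Therefore
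\[
\int f^2\le32\int\frac{|\nabla f|^2}{G^2}+R^2\int_{\{G<R\}}f^2 .
\]
The set $\{G<R\}$ is open and convex, and it is nonempty, as the choice $f=1$ shows. Subtract a constant from $f$ so that its integral over this set vanishes. Then $\int_{\{G<R\}}f^2\le\int_{\{G<R\}}|\nabla f|^2\le R^2\int|\nabla f|^2/G^2$. This proves \eqref{eq:wP} with $P=32+R^4$.

{\it Step 2: a modified logarithmic Sobolev inequality.} Let $q(r)=\int_0^1te^{tr}dt$ and $\chi(r)=r\sqrt{q(r)}$. Then $\chi(r)^2=re^r-e^r+1$ and $\chi'(r)^2=e^{2r}/(4q(r))$. Since $q(r)\sim e^r/r$ at $+\infty$ and $q(r)\sim r^{-2}$ at $-\infty$, there is a universal $c_0\ge1$ with $\chi'(r)^2\le c_0(e^r+\chi(r)^2)$. Put $\lambda=(8Pc_0)^{-1}$. We claim that
\begin{equation}\label{eq:mLS}
\Ent(e^v)\le\frac1{2\lambda}\int\frac{|\nabla v|^2}{G^2}e^v
\end{equation}
for bounded locally Lipschitz $v$ with $|\nabla v|\le\lambda G$. We may assume that $0$ is a median of $v$, and hence of $\chi(v)$. Then \eqref{eq:wP} gives
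\[
\int\chi(v)^2\le2\Var(\chi(v))\le2Pc_0\int\frac{|\nabla v|^2}{G^2}e^v+2Pc_0\lambda^2\int\chi(v)^2 .
\]
Since $2Pc_0\lambda^2\le\frac12$ and $\Ent(e^v)\le\int(ve^v-e^v+1)=\int\chi(v)^2$, the claim follows.

{\it Step 3: infimum convolution.} Let $\varrho(y,y')$ be the infimum of $\int_0^1G(\omega_t)|\dot\omega_t|\,dt$ over Lipschitz curves $\omega$ from $y$ to $y'$. Let $\ell(r)=r^2/2$ on $[0,1]$ and $\ell(r)=r-\frac12$ for $r\ge1$. For bounded continuous $f$ and $t>0$, define
\[
u_t(y)=\inf_{y'}\big\{f(y')+t\,\ell\big(\varrho(y,y')/t\big)\big\}.
\]
The infimum is attained, because $\varrho(y,y')\ge|y-y'|$. We have $\inf f\le u_t\le f$. Moreover, $u$ is $\frac12$-Lipschitz in $t$ and $1$-Lipschitz in $y$ for $\varrho$, so it is differentiable almost everywhere. At a point of differentiability, let $y'$ be a minimizer and $r=\varrho(y,y')/t$. Using $y'$ as a competitor at nearby points, we obtain
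\[
\partial_tu=\ell(r)-r\ell'(r)=-\tfrac12\ell'(r)^2,\qquad|\nabla u|\le\ell'(r)G\le G .
\]
In particular, $\partial_tu\le-|\nabla u|^2/(2G^2)$. The function $\Lambda(t)=t^{-1}\log\int e^{\lambda tu_t}$ is locally Lipschitz on $(0,1]$. By \eqref{eq:mLS}, for a.e.\ $t$,
\[
t^2\Lambda'(t)\int e^{\lambda tu_t}=\Ent(e^{\lambda tu_t})+\lambda t^2\int e^{\lambda tu_t}\partial_tu_t\le0 .
\]
Since $u_t\le f$, we have $\limsup_{t\downarrow0}\Lambda(t)\le\lambda\int f$. Therefore
\begin{equation}\label{eq:inf}
\log\int e^{\lambda u_1}\le\lambda\int f .
\end{equation}

{\it Step 4: conclusion.} Suppose, by symmetry, that $M=G(y)$. Then $G\ge M/2$ on the ball of radius $M/2$ about $y$. Any curve from $y$ to $y'$ has length at least $\min\{|y-y'|,M/2\}$ in this ball. Hence $\varrho\ge s/4$, and by \eqref{eq:crit},
\[
\ell(\varrho(y,y'))\ge\tfrac1{32}\min\{s^2,s\}\ge\tfrac1{32K}\,d(\Phi(y),\Phi(y'))^2 .
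\]
Let $\mu=\gamma_n\circ\Phi^{-1}$. For bounded Lipschitz $\phi$ on $E$, set $\hat\phi(e)=\inf_{e'}\{\phi(e')+d(e,e')^2/(32K)\}$. With $f=\phi\circ\Phi$ we have $u_1\ge\hat\phi\circ\Phi$. By \eqref{eq:inf} and the entropy inequality,
\[
\int\hat\phi\,d\mu'-\int\phi\,d\mu\le\lambda^{-1}H(\mu'|\mu)
\]
for every probability measure $\mu'$ on $E$. By Kantorovich duality, the supremum over $\phi$ of the left side is $W_2(\mu',\mu)^2/(32K)$. Thus $\mu\in{\bf T_2}(16K/\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:T2}]
The weight will be the size of the force needed to reach $z$ from the unit ball:
\[
N(z)=\inf\{\|g\|_\cG:\|z-Jg\|_\cE\le1\},\qquad z\in\cE_0 .
\]
The range of $J$ contains every $C^1$ path that starts at $0$ and stays in the span of finitely many Dirichlet eigenfunctions. It is therefore dense in $\cE_0$. It follows that $N$ is finite and locally bounded. It is also convex, hence continuous, and
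\begin{equation}\label{eq:NLip}
|N(z+Jg)-N(z)|\le\|g\|_\cG .
\end{equation}
Given $z$, choose $g$ with $\|z-Jg\|_\cE\le1$ and $\|g\|_\cG\le1+N(z)$, and put $Y=\Psi(z-Jg)$. Lemmas \ref{lem:path} and \ref{lem:det} give a decomposition
\begin{equation}\label{eq:dec}
\Psi(z)=Y+w,\qquad\|Y\|_\cE\le C,\qquad\|w\|_\cE+\sup_{t\le T}\|w_t\|_{L^\infty}\le C(1+N(z)).
\end{equation}
Here and in the next paragraph, $C$ depends only on $\nu,F,T,x$.

Now let $g\in\cG$ be arbitrary, and put
\[
z'=z+Jg,\qquad M=1+\max\{N(z),N(z')\},\qquad u=\Psi(z')-\Psi(z),\qquad D=\sup_t\|u_t\|_H .
\]
By \eqref{eq:dec}, $\|\Psi(z)\|_\cE+\|\Psi(z')\|_\cE\le CM$. Combining this with \eqref{eq:L2}, we get
\[
D\le CM\min\{1,\|g\|_\cG\}.
\]
Next decompose $\Psi(z')=Y'+w'$ as in \eqref{eq:dec}. By \eqref{eq:L1},
\[
\|u_t\|_H^2=\langle u_t,Y'_t-Y_t\rangle_H+\langle u_t,w'_t-w_t\rangle_H\le C\|u_t\|_H+CM\|g\|_\cG ,
\]
so $D^2\le C(1+M\|g\|_\cG)$. Put $s=M\min\{\|g\|_\cG,M\}$. The two bounds imply $D\le Cs$ and $D^2\le C(1+s)$. Using the first for $s\le1$ and the second for $s\ge1$, we arrive at
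\begin{equation}\label{eq:key}
d_\infty(\Psi(z),\Psi(z+Jg))^2\le C\min\{s^2,s\}.
\end{equation}

Let $(h_k)$ be an orthonormal basis of $L^2([0,T];U)$, and let $\zeta_k=\int_0^T\langle h_k,dW\rangle_U$. With $b=\max\{1,\|B\|\}$, define for $y\in\rr^n$
\[
z_n(y)=\sum_{k\le n}y_kJBh_k,\qquad G_n(y)=1+b^{-1}N(z_n(y)),\qquad\Phi_n=\Psi\circ z_n .
\]
The function $G_n$ is convex, and it is $1$-Lipschitz by \eqref{eq:NLip}. By \eqref{eq:key}, the pair $(G_n,\Phi_n)$ satisfies \eqref{eq:crit} for $d_\infty$, with $K$ independent of $n$.

The variables $Z^n=z_n(\zeta_1,\dots,\zeta_n)=\ee[Z\,|\,\zeta_1,\dots,\zeta_n]$ converge a.s.\ to $Z$ in $\cE_0$, by vector-valued martingale convergence. Thus $N(Z^n)\to N(Z)<\infty$ a.s., and the medians of $G_n$ are bounded. The mean and a median of a $1$-Lipschitz function under $\gamma_n$ differ by at most $1$, so $\sup_n\int G_n\,d\gamma_n<\infty$.

By Proposition \ref{prop:crit}, the laws of $\Psi(Z^n)$ satisfy ${\bf T_2}(C)$ with $C$ independent of $n$. Finally, $\Psi(Z^n)\to X$ a.s., and ${\bf T_2}(C)$ is preserved under weak convergence \cite[Lemma 2.2]{DGW}.
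\end{proof}

\section{${\bf T_p}(C)$ for SPDEs with locally monotone drifts and applications}

\subsection{SPDEs with locally monotone drifts}
Let $V\subset H\subset V^*$ be a Gelfand triple, with $H$ a separable Hilbert space and $V$ a separable reflexive Banach space. Write $\langle\cdot,\cdot\rangle$ for the duality. Consider
\begin{equation}\label{eq:SPDE}
dX_t=A(t,X_t)\,dt+B(t,X_t)\,dW_t,
\end{equation}
where $A:[0,T]\times V\to V^*$ and $B:[0,T]\times V\to\mathcal L_2(U;H)$ are measurable. We assume that there are constants $\theta,C_B>0$ and $K,\beta,\delta\ge0$, a nonnegative deterministic $f\in L^{1+\beta/2}([0,T])$ and a measurable $\rho:V\to[0,\infty)$ such that, for all $t$ and all $v,v_1,v_2\in V$:
\begin{itemize}
\item[{\bf(H1)}] The map $s\mapsto\langle A(t,v_1+sv_2),v\rangle$ is continuous.
\item[{\bf(H2)}] We have $\rho(v)\le C(1+\|v\|_V^2)(1+\|v\|_H^\beta)$ and, with $w=v_1-v_2$,
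\[
2\langle A(t,v_1)-A(t,v_2),w\rangle+\|B(t,v_1)-B(t,v_2)\|_{\mathcal L_2}^2\le-\delta\|w\|_V^2+(K+\rho(v_2))\|w\|_H^2 .
\]
\item[{\bf(H3)}] $2\langle A(t,v),v\rangle+\|B(t,v)\|_{\mathcal L_2}^2\le f_t-\theta\|v\|_V^2+K\|v\|_H^2$.
\item[{\bf(H4)}] $\|A(t,v)\|_{V^*}^2\le(f_t+K\|v\|_V^2)(1+\|v\|_H^\beta)$.
\item[{\bf(H5)}] $\|B(t,v)\|_{\mathcal L_2}^2\le C_B$.
\end{itemize}
With $\delta=0$ this is the setting of \cite[Theorem 3.1]{LW}, without the dissipativity condition and without compactness of the embedding $V\subset H$. We call the local monotonicity \emph{strict} if $\delta>0$. It is strict in all our examples.

By \cite[Theorem 1.1]{LR}, if $\ee\|X_0\|_H^{\beta+2}<\infty$, then \eqref{eq:SPDE} has a unique adapted solution, with paths in $\cE$. We denote its law by $P^\mu$ when $X_0$ has law $\mu$, and by $P^x$ when $X_0=x$.

\subsection{${\bf T_p}(C)$ for SPDEs with locally monotone drifts}
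Define
\[
d_\delta(u,u')^2=\sup_{t\le T}\|u_t-u'_t\|_H^2+\delta\int_0^T\|u_t-u'_t\|_V^2\,dt .
\]
This is the uniform metric if $\delta=0$, and it is equivalent to the metric of $\cE$ if $\delta>0$.

\begin{theorem}\label{thm:Tp}
Assume {\bf(H1)}--{\bf(H5)}.
\begin{itemize}
\item[(a)] If $\int e^{\lambda\|x\|_H^2}\mu(dx)<\infty$ for some $\lambda>0$, then $P^\mu$ satisfies ${\bf T_1}$ on $\cE$.
\item[(b)] Let $\mu\in{\bf T_2}(C_0)$ on $H$, where $C_0=0$ for a Dirac mass. Suppose that for some $\kappa>1$,
\[
I_\kappa:=\ee\exp\Big(\kappa\int_0^T\rho(X_t)\,dt\Big)<\infty .
\]
Then $P^\mu\in{\bf T_p}(C)$ for the metric $d_\delta$ whenever $1\le p<2\kappa/(\kappa+1)$, with
\[
C=2\max\{C_0,C_B\}\,e^{(K+1)T}I_\kappa^{1/\kappa}\Big(\frac2{2-r}\Big)^{2/r},\qquad\frac1r=\frac1p-\frac1{2\kappa}.
\]
\item[(c)] If $\mu$ satisfies ${\bf T_2}$ and $\rho(v)\le C(1+\|v\|_V^a)$ for some $a\in[0,2)$, then $P^\mu$ satisfies ${\bf T_p}$ for the metric $d_\delta$ for every $p\in[1,2)$.
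\end{itemize}
\end{theorem}

We shall repeatedly use the exponential martingale inequality: if $M$ is a continuous local martingale with $M_0=0$, then
\begin{equation}\label{eq:em}
\pp\Big(\sup_t\big(M_t-\tfrac q2[M]_t\big)>s\Big)\le e^{-qs},\qquad q,s>0 .
\end{equation}

\begin{lemma}\label{lem:exp}
Under the assumptions of Theorem \ref{thm:Tp}(a), $\ee\exp(c\|X\|_\cE^2)<\infty$ for some $c>0$.
\end{lemma}

\begin{proof}
Let $k_t=e^{-(K+1)t}$. It\^o's formula and {\bf(H3)} give
\[
k_t\|X_t\|_H^2+\int_0^tk_s\big(\theta\|X_s\|_V^2+\|X_s\|_H^2\big)ds\le\|X_0\|_H^2+\|f\|_{L^1}+M_t ,
\]
where $M$ is a local martingale with $[M]_t\le4C_B\int_0^tk_s\|X_s\|_H^2ds$. Hence
\[
\|X\|_\cE^2\le C\Big(1+\|X_0\|_H^2+\sup_{t\le T}\big(M_t-\tfrac1{4C_B}[M]_t\big)\Big).
\]
Now apply \eqref{eq:em} and the Cauchy--Schwarz inequality.
\end{proof}

The proof of (b) combines the coupling of \cite{DGW} with an exponential integrating factor, as used in \cite{HJ}, and with the stopping argument behind Lenglart's inequality.

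\begin{proof}[Proof of Theorem \ref{thm:Tp}]
Part (a) follows from Lemma \ref{lem:exp} and the characterization of ${\bf T_1}$ recalled in the introduction. By the same characterization, the initial laws in (b) and (c) satisfy the assumption of (a). In case (c), Lemma \ref{lem:exp} then gives $I_\kappa<\infty$ for every $\kappa$. So it suffices to prove (b).

We work on a space carrying $X_0$, $W$ and a uniform random variable $\vartheta$, all independent, with the augmented filtration generated by $X_0,\vartheta$ and $W$. Let $Q$ satisfy $H(Q|P^\mu)<\infty$, let $\mu'$ be its initial marginal, and put $d\qq=\frac{dQ}{dP^\mu}(X)\,d\pp$. By martingale representation and Girsanov's theorem, there is a predictable $U$-valued process $h$ such that $\widetilde W=W-\int_0^\cdot h_s\,ds$ is a cylindrical Wiener process under $\qq$ and
\begin{equation}\label{eq:Gir}
H(Q|P^\mu)=H(\mu'|\mu)+\frac12\ee^\qq\int_0^T\|h_t\|_U^2\,dt .
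\end{equation}
This is the entropy formula from the proof of \cite[Theorem 5.6]{DGW} (see also \cite[Lemma 3.1]{KS}), applied conditionally on $X_0$.

Under $\qq$, the variable $\vartheta$ is still uniform and independent of $X_0$. We can thus choose $Y_0$ as a function of $(X_0,\vartheta)$ so that $(X_0,Y_0)$ is an optimal coupling for $W_2(\mu',\mu)$. Let $Y$ solve \eqref{eq:SPDE} with initial value $Y_0$ and noise $\widetilde W$. Under $\qq$, the pair $(X,Y)$ is a coupling of $Q$ and $P^\mu$.

Put $w=X-Y$ and $\Gamma_t=\exp\big(-\int_0^t(K+1+\rho(Y_s))ds\big)$. We have $2\langle w,B(t,X)h\rangle_H\le\|w\|_H^2+C_B\|h\|_U^2$. It\^o's formula and {\bf(H2)} therefore give
\[
\Gamma_t\|w_t\|_H^2+\delta\int_0^t\Gamma_s\|w_s\|_V^2\,ds\le S_t:=\|w_0\|_H^2+C_B\int_0^t\|h_s\|_U^2\,ds+M_t ,
\]
where $M$ is a continuous local $\qq$-martingale starting at $0$. In particular, $S\ge0$ and $d_\delta(X,Y)^2\le2\Gamma_T^{-1}S^*$, where $S^*=\sup_{t\le T}S_t$. By localization, Fatou's lemma and \eqref{eq:Gir}, every stopping time $\tau\le T$ satisfies
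\[
\ee^\qq S_\tau\le b:=2\max\{C_0,C_B\}H(Q|P^\mu).
\]
Hence $\qq(S^*>s)\le b/s$ for all $s>0$. The condition on $p$ says that $r<2$, so integrating this bound gives $\ee^\qq(S^*)^{r/2}\le\frac2{2-r}b^{r/2}$. Since $Y$ has law $P^\mu$, H\"older's inequality yields
\[
W_p(Q,P^\mu)^2\le2\big(\ee^\qq\Gamma_T^{-\kappa}\big)^{1/\kappa}\big(\ee^\qq(S^*)^{r/2}\big)^{2/r}\le2e^{(K+1)T}I_\kappa^{1/\kappa}\Big(\frac2{2-r}\Big)^{2/r}b .\qedhere
\]
\end{proof}

\subsection{Examples}
From now on the initial value $x\in H$ is deterministic, and we assume that
\begin{equation}\label{eq:noise}
B:H\to\mathcal L_2(U;H)\ \text{is Lipschitz},\qquad\|B(v)\|_{\mathcal L_2}^2\le C_B .
\end{equation}
For the Burgers and Navier--Stokes equations below, {\bf(H1)}, {\bf(H3)} and {\bf(H4)} hold with $\beta=2$, as in \cite{LR}. Indeed, the convection term is orthogonal to $v$, and its $V^*$-norm is at most $C(\|v\|_H+\|v\|_{L^4}^2)\le C(1+\|v\|_H)\|v\|_V$. Only {\bf(H2)} needs attention.

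\begin{example}[Burgers type equations with multiplicative noise]
Consider \eqref{eq:B} with $B(X_t)\,dW_t$ in place of $B\,dW_t$. The computation leading to \eqref{eq:ent}, with $\eta(r)=r^2/2$, gives
\begin{align*}
2\langle\partial F(v+w)-\partial F(v),w\rangle&\le L\|v\|_V\|w\|_{L^4}^2\le C\|v\|_V\|w\|_H^{3/2}\|w\|_V^{1/2}\\
&\le\nu\|w\|_V^2+C\|v\|_V^{4/3}\|w\|_H^2 .
\end{align*}
So {\bf(H2)} holds with $\delta=\nu$ and $\rho(v)=C\|v\|_V^{4/3}$. By Theorem \ref{thm:Tp}(c), $P^x$ satisfies ${\bf T_p}$ on $\cE$ for every $p<2$.
\end{example}

\begin{example}[$2$-D Navier--Stokes equation with no-slip boundary condition]\label{ex:noslip}
Let $O\subset\rr^2$ be a bounded Lipschitz domain. Let $V$ consist of the divergence-free fields in $W_0^{1,2}(O;\rr^2)$, with $\|v\|_V=\|\nabla v\|_{L^2}$, and let $H$ be its closure in $L^2$. Let $\lambda_1$ be the largest constant such that $\lambda_1\|v\|_H^2\le\|v\|_V^2$ on $V$. With $P_H$ the Leray projection and $g\in L^\infty([0,T];V^*)$ deterministic, consider
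\[
dX_t=\big(P_H(\nu\Delta X_t-X_t\cdot\nabla X_t)+g_t\big)dt+B(X_t)\,dW_t .
\]
Write $b(u,v,w)=\int(u\cdot\nabla v)\cdot w$. Ladyzhenskaya's inequality $\|w\|_{L^4}^4\le2\|w\|_H^2\|w\|_V^2$ gives
\[
2|b(w,v,w)|\le\nu\|w\|_V^2+2\nu^{-1}\|v\|_V^2\|w\|_H^2 .
\]
Thus {\bf(H2)} holds with $\delta=\nu$ and $\rho(v)=2\|v\|_V^2/\nu$.

For $0<\nu'<\nu$, It\^o's formula gives $2\nu'\int_0^T\|X_t\|_V^2dt\le C+M_T$, where $[M]_T\le4C_B\lambda_1^{-1}\int_0^T\|X_t\|_V^2dt$. Hence
\[
\nu'\int_0^T\|X_t\|_V^2\,dt\le C+M_T-\frac{\nu'\lambda_1}{4C_B}[M]_T .
\]
Applying \eqref{eq:em} with $\nu'$ close to $\nu$, we find that $I_\kappa<\infty$ for all $\kappa<\nu^3\lambda_1/(4C_B)$. Consequently $P^x$ always satisfies ${\bf T_1}$ on $\cE$. If $\nu^3\lambda_1>4C_B$, it satisfies ${\bf T_p}$ on $\cE$ for
\[
1\le p<\frac{2\nu^3\lambda_1}{\nu^3\lambda_1+4C_B}.
\]
\end{example}

\subsection{The sharp range for the Navier--Stokes equation on the torus}
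Let $\mathbb T^2=(\rr/2\pi\mathbb Z)^2$, with normalized Lebesgue measure. Let $H$ be the space of divergence-free fields in $L^2(\mathbb T^2;\rr^2)$, not necessarily of mean zero, and let $V=H\cap W^{1,2}$, with $\|v\|_V^2=\|v\|_H^2+\|\nabla v\|_{L^2}^2$. Consider
\begin{equation}\label{eq:NS}
dX_t=\big(\nu\Delta X_t-\gamma X_t-P_H(X_t\cdot\nabla X_t)+g_t\big)dt+B(X_t)\,dW_t,\qquad X_0=x,
\end{equation}
where $g\in L^\infty([0,T];V^*)$ is deterministic. We allow a friction coefficient $\gamma\ge0$ so that the counterexample below also covers dissipative equations.

\begin{theorem}\label{thm:NS}
Let $\nu>0$, $\gamma\ge0$ and $T>0$ be arbitrary.
\begin{itemize}
\item[(a)] For every $x\in H$, every $g$ as above and every $B$ satisfying \eqref{eq:noise}, the law $P^x$ of the solution of \eqref{eq:NS} satisfies ${\bf T_p}$ on $\cE$ for all $p\in[1,2)$.
\item[(b)] Let $g=0$ and $U=\rr$. There are a smooth $x$ and a coefficient $B$ satisfying \eqref{eq:noise} such that $P^x$ does not satisfy ${\bf T_2}$ on $L^2([0,T];H)$. Hence it satisfies ${\bf T_2}$ neither on $C([0,T];H)$ nor on $L^2([0,T];V)$.
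\end{itemize}
\end{theorem}

For (a) we need a smaller modulus than $C\|v\|_V^2$. Let $u=v+r$ with $v\in V\cap W^{2,2}$ and $r\in V$. The H\"older, Sobolev and Ladyzhenskaya inequalities give
\begin{align*}
2|b(w,u,w)|&\le2\|\nabla r\|_{L^2}\|w\|_{L^4}^2+2\|\nabla v\|_{L^4}\|w\|_{L^2}\|w\|_{L^4}\\
&\le C\|\nabla r\|_{L^2}\|w\|_H\|w\|_V+C\|\Delta v\|_H\|w\|_H^{3/2}\|w\|_V^{1/2}.
\end{align*}
By Young's inequality, {\bf(H2)} holds with $\delta=\nu$ and
\begin{equation}\label{eq:rho}
\rho(u)=C\inf_{u=v+r}\big(\|\nabla r\|_{L^2}^2+\|\Delta v\|_H^{4/3}\big)\le C\|u\|_V^2 .
\end{equation}
This function is upper semicontinuous on $V$, hence measurable.

\begin{lemma}\label{lem:tail}
In the setting of Theorem \ref{thm:NS}(a), with $\rho$ given by \eqref{eq:rho},
\[
\pp\Big(\int_0^T\rho(X_t)\,dt>s\Big)\le Ce^{-cs^{3/2}},\qquad s>0 .
\]
\end{lemma}

The noise and the initial value are only square integrable in space, so the enstrophy balance is not available. We use a truncated enstrophy instead, in the spirit of the almost conservation laws of \cite{CKSTT}, and let the truncation frequency grow with time.

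\begin{proof}
Let $\alpha=\alpha_t=\alpha_0e^{\Lambda t}$. The rate $\Lambda$ is fixed below and $\alpha_0\ge1$ is a large parameter, on which no constant will depend. Put $R_\alpha=-\Delta(\alpha-\Delta)^{-1}$, $r=R_\alpha X$ and $v=X-r$. Then $-\Delta v=\alpha r$, and $r$ has mean zero. Define
\[
E=\langle R_\alpha X,X\rangle_H=\|r\|_H^2+\alpha^{-1}\|\nabla v\|_{L^2}^2,\qquad D=-\langle\Delta X,r\rangle=\alpha\|r\|_H^2+\|\nabla r\|_{L^2}^2 .
\]
Apply It\^o's formula to finitely many Fourier modes and pass to the limit. Since $0\le R_\alpha\le1$ and $\langle(\partial_\alpha R_\alpha)X,X\rangle_H=-\alpha^{-2}\|\nabla v\|_{L^2}^2$, we obtain
\[
dE\le\big(-\Lambda\alpha^{-1}\|\nabla v\|_{L^2}^2-2\nu D-2b(X,X,r)+2\langle g,r\rangle+C_B\big)dt+dM ,
\]
where $dM=2\langle r,B(X)dW\rangle_H$ and $d[M]\le4C_B\alpha_0^{-1}D\,dt$.

On the torus $b(v,v,\Delta v)=0$, so $b(v,v,r)=0$. Also $b(X,r,r)=0$. Therefore $b(X,X,r)=b(r,v,r)$, and Ladyzhenskaya's inequality gives
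\[
2|b(X,X,r)|\le2c_1\|\nabla v\|_{L^2}\|r\|_H\|\nabla r\|_{L^2}\le c_1E^{1/2}D .
\]
Moreover, $2\langle g,r\rangle\le\frac\nu2D+\frac2\nu\|g\|_{V^*}^2$. Set
\[
E_*=\Big(\frac\nu{2c_1}\Big)^2,\qquad c_2=C_B+\frac2\nu\|g\|_{L^\infty([0,T];V^*)}^2,\qquad\Lambda=\frac{2c_2}{E_*},\qquad q=\frac{\nu\alpha_0}{8C_B}.
\]
Take $\alpha_0$ so large that $\nu\alpha_0\ge2\Lambda$ and $E_0\le E_*/2$. This is possible because $R_\alpha x\to0$ in $H$ as $\alpha\to\infty$. Then $\frac\nu2D\ge\Lambda\|r\|_H^2$ and $\frac q2d[M]\le\frac\nu4D\,dt$. So, up to the time $\tau=\inf\{t:E_t\ge E_*\}$,
\begin{equation}\label{eq:dE}
dE+\tfrac\nu4D\,dt\le(c_2-\Lambda E)\,dt+dM-\tfrac q2\,d[M].
\end{equation}
Since $c_2-\Lambda E\le0$ when $E\ge E_*/2$, the drift of $e^{qE}$ before time $\tau$ is at most $qc_2e^{qE_*/2}$. Optional stopping gives
\[
\pp(\tau\le T)\le(1+qc_2T)e^{-qE_*/2}.
\]
By \eqref{eq:em}, $M_T-\frac q2[M]_T\le1$ with probability at least $1-e^{-q}$. Integrating \eqref{eq:dE}, we conclude that $\int_0^TD\,dt\le C$ outside an event of probability at most $Ce^{-c\alpha_0}$. Finally, $\|\nabla r\|_{L^2}^2\le D$ and $\|\Delta v\|_H^2\le\alpha D$. Outside the same event, H\"older's inequality gives
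\[
\int_0^T\rho(X_t)\,dt\le C\int_0^T\big(D+(\alpha D)^{2/3}\big)dt\le C\alpha_0^{2/3}.
\]
As $\alpha_0$ is an arbitrary large number, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:NS}]
By Lemma \ref{lem:tail}, $I_\kappa<\infty$ for every $\kappa$. So (a) follows from Theorem \ref{thm:Tp}(b).

For (b), we let one Brownian motion drive both the amplitude of a shear flow and the mean flow that transports it. When the amplitude is large, nearby paths must have almost the same phase. This produces sets whose measure grows too slowly under enlargement.

{\it Step 1: the solution.} For $z\in\mathbb C$ and $\xi\in\mathbb T^2$, let $\sigma_z(\xi)=(\sqrt2\,\mathrm{Re}(ze^{i\xi_2}),0)$, so that $\|\sigma_z\|_H=|z|$. Let ${\bf e}$ be the constant field $(0,1)$. Let $\Pi$ be the metric projection of $H$ onto the closed convex set $\{\sigma_z:|z|\le1\}$. We take
\[
x=\sigma_2,\qquad B(u)={\bf e}+\Pi(u).
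\]
Then $B$ is bounded and $1$-Lipschitz. For $u=m{\bf e}+\sigma_z$ we have $\Delta u=-\sigma_z$ and $u\cdot\nabla u=\sigma_{imz}$. By uniqueness, the solution of \eqref{eq:NS} is $X_t=m_t{\bf e}+\sigma_{z_t}$, where $z_t=a_te^{-i\theta_t}$ and the real processes $m,\theta,a$ are given by
\[
m_t=\int_0^te^{-\gamma(t-s)}dW_s,\qquad\theta_t=\int_0^tm_s\,ds,\qquad da_t=-(\nu+\gamma)a_t\,dt+\frac{a_t\,dW_t}{\max\{1,|a_t|\}},
\]
with $a_0=2$. Since $W_t=m_t+\gamma\theta_t$, we may regard all these variables as Borel functions of the path. If $u,u'$ are two paths of this form and $d$ is the distance in $L^2([0,T];H)$, then
\begin{equation}\label{eq:dist}
d(u,u')^2\ge\int_0^T\big((m_t-m'_t)^2+a_t^2\sin^2(\theta_t-\theta'_t)\big)dt .
\end{equation}

{\it Step 2: paths of large amplitude.} Let $\zeta=c\int_{T/2}^T\theta_t\,dt$, with $c>0$ chosen so that $\zeta$ is standard normal. Then $\zeta=\int_0^Th\,dW$ for a deterministic continuous $h$ which is positive on $[0,T)$. Write
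\[
o_t:=2e^{-(\nu+\gamma)t}+\int_0^te^{-(\nu+\gamma)(t-s)}dW_s=k(t)\zeta+\tilde o_t,\qquad k(t)=\mathrm{Cov}(o_t,\zeta).
\]
The function $k$ is continuous and is positive on $(0,T]$. The process $\tilde o$ is continuous and independent of $\zeta$, and $\tilde o_0=2$. Hence there is $R_0>0$ such that the event
\[
\Omega_0=\{\tilde o_t+R_0k(t)>1\text{ for all }t\le T\}
\]
has probability at least $\frac12$. For $R\ge2R_0$, put $A_R=\Omega_0\cap\{\zeta\ge R\}$. The processes $a$ and $o$ agree until they first hit $1$, and $o$ does not hit $1$ on $A_R$. Therefore
\begin{equation}\label{eq:AR}
P^x(A_R)\ge\tfrac12\pp(\zeta\ge R),\qquad a_t\ge\tfrac12Rk(t)\ \text{ on }A_R\text{ for all }t\le T .
\end{equation}

{\it Step 3: the phase is locked.} We claim that there is $c_3$ such that, for each fixed $r>0$ and all sufficiently large $R$,
\begin{equation}\label{eq:lock}
u\in A_R,\quad d(u,u')\le r\quad\Longrightarrow\quad\zeta(u')\ge R-c_3r/R .
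\end{equation}
Let $\phi=\theta-\theta'$. Then $\phi_0=0$, and \eqref{eq:dist} gives $|\phi_t-\phi_s|\le r|t-s|^{1/2}$. Suppose that $|\phi|$ first reaches $1$ at a time $t_1\le T$. Then $t_1\ge r^{-2}$, and $\frac12\le|\phi|\le1$ on the interval $[t_1-\frac1{4r^2},t_1]\subset[\frac1{2r^2},T]$. By \eqref{eq:dist} and \eqref{eq:AR},
\[
r^2\ge\frac{R^2\sin^2(1/2)}{16r^2}\min_{[1/(2r^2),T]}k^2 ,
\]
which is false for large $R$. Hence $|\phi|<1$ on $[0,T]$, and so $|\sin\phi|\ge|\phi|/2$. Using \eqref{eq:dist} and \eqref{eq:AR} again, we get
\[
r^2\ge\frac{R^2}{16}\Big(\min_{[T/2,T]}k^2\Big)\int_{T/2}^T\phi_t^2\,dt .
\]
Thus $|\zeta(u)-\zeta(u')|\le c_3r/R$, with $c_3$ independent of $r$ and $R$. This proves \eqref{eq:lock}.

{\it Step 4: a test measure.} Fix $r>0$. For large $R$, put
\[
p_R=\pp(\zeta\ge R-c_3r/R),\qquad Q=(1-2p_R)P^x+2p_RP^x(\,\cdot\,|A_R).
\]
Under any coupling $(u,u')$ of $Q$ and $P^x$, the event $\{u\in A_R\}$ has probability at least $2p_R$, while $\{\zeta(u')\ge R-c_3r/R\}$ has probability $p_R$. By \eqref{eq:lock}, $d(u,u')>r$ with probability at least $p_R$. So $W_2(Q,P^x)^2\ge r^2p_R$.

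On the other hand, $dQ/dP^x\le1$ outside $A_R$, and $Q(A_R)\le3p_R$. Therefore, by \eqref{eq:AR},
\[
H(Q|P^x)\le3p_R\log\Big(1+\frac{2p_R}{P^x(A_R)}\Big)\le3p_R\log\Big(1+\frac{4p_R}{\pp(\zeta\ge R)}\Big).
\]
Gaussian tail asymptotics give $p_R/\pp(\zeta\ge R)\to e^{c_3r}$ as $R\to\infty$. If $P^x\in{\bf T_2}(C)$, it follows that
\[
r^2\le6C\log(1+4e^{c_3r})\qquad\text{for every }r>0 .
\]
This is false for large $r$.
\end{proof}

\begin{remark}
Theorem \ref{thm:Tp}(c) does not extend to $p=2$ even for additive noise, so Theorem \ref{thm:T2} depends on the structure of the Burgers equation. To see this, take $V=H=\rr\times\mathbb C$ and
\[
dm=-m\,dt+dW,\qquad dz=\Big(-(1+im)z+\frac{mz}{\max\{1,|z|\}}\Big)dt,\qquad(m_0,z_0)=(0,2).
\]
Conditions {\bf(H1)}--{\bf(H5)} hold with $\rho(v)=C\|v\|_H$. Again $z=ae^{-i\theta}$ with $\theta_t=\int_0^tm_s\,ds$, and $a$ agrees with the Gaussian process $o_t=2e^{-t}+\int_0^te^{-(t-s)}m_s\,ds$ until it first hits $1$. Since $\mathrm{Cov}(o_t,\zeta)>0$ on $(0,T]$, Steps 2--4 apply without change and show that ${\bf T_2}$ fails.
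\end{remark}

\end{document}
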